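\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\spn}{\operatorname{span}}

\title{Sample Reuse and the Limits of\\ Stochastic Quasi-Newton Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic quasi-Newton algorithms such as RES evaluate every sample function twice in order to estimate curvature. They are analyzed under the assumption that the Hessian eigenvalues of every sample lie in an interval $[m,M]$. This paper determines what repeated evaluations can achieve under that assumption. Let $\kappa=M/m$ and allow at most $J$ evaluations per sample. When the samples share a minimizer, the optimal cost of each constant factor reduction of the error is of order $\sqrt\kappa+\kappa/J$ evaluations. The lower bound holds for all randomized algorithms, for any order of evaluations, and for quadratic samples. The minimax complexity with gradient noise is then found for every $J$, up to universal constants. It follows that no algorithm with bounded reuse, whatever its curvature estimate or batch size, has a better dimension-free guarantee than stochastic gradient descent, up to constants. Full acceleration requires a reuse of order $\sqrt\kappa$. For $J=2$ and quadratics with a common minimizer in dimension $n\gtrsim\kappa\log\kappa$, the complexity of reaching relative accuracy $\rho$ is shown to be of order $\min\{n,\kappa\log(1/\rho)\}$.
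\end{abstract}

\section{Introduction}\label{sec_intro}

Consider a variable $w\in\R^n$, a random parameter $\theta$, and sample functions $f(w,\theta)$. The problem studied here is to approximate
\begin{equation}\label{eq_problem}
 w^*:=\operatorname*{argmin}_w F(w),\qquad F(w):=\E_\theta[f(w,\theta)],
\end{equation}
from values and gradients of independently drawn sample functions. The Hessian eigenvalues of every sample lie between $m>0$ and $M$, as happens when a smooth convex loss carries a quadratic regularizer. We write $\kappa:=M/m$, let $\sigma^2$ bound the variance of the sample gradients at $w^*$, and let $R$ bound the initial distance to $w^*$. Stochastic gradient descent (SGD) reaches an expected objective error $\varepsilon$ after a number of gradient evaluations of order
\begin{equation}\label{eq_sgd_rate}
 \kappa\log\frac{mR^2}{\varepsilon}+\frac{\sigma^2}{m\varepsilon};
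\end{equation}
see \cite{BM,NSW,Stich}. The second term is a statistical limit. The first is the price of ill conditioning.

Stochastic quasi-Newton algorithms were designed to lower this price \cite{SYG,RES,oLBFGS,BHNS,BCN}. The RES algorithm of Mokhtari and Ribeiro \cite{RES} rests on two ingredients. One is the eigenvalue bound on every sample. The other is a second gradient evaluation on the \emph{same} sample, which turns that bound into a valid curvature pair \cite[Remark 1 and Lemma 1]{RES}. RES is much faster than SGD in the experiments of \cite{RES}, but the guarantee proved there is no better than that of SGD. This leaves a basic question. Can these two ingredients, used in the best possible way, improve on \eqref{eq_sgd_rate}? If two evaluations per sample are too few, how many are needed?

Known lower bounds do not answer this question. Deterministic problems require order $\sqrt\kappa\log(1/\varepsilon)$ evaluations \cite{NY,WS16}. When only $F$ is strongly convex, Woodworth and Srebro \cite{WS21} show that order $\kappa$ \emph{samples} are needed, even if each one is known completely. No argument of that kind can work here, because for $\sigma=0$ a single strongly convex sample determines $w^*$. Failure to accelerate has also been shown for particular momentum schemes \cite{Kidambi}. On the positive side, acceleration is possible under further control of the noise, such as a uniform variance bound \cite{GL}, a small statistical condition number \cite{Jain}, or a small multiplicative noise constant \cite{JP}. The effect of reusing convex samples is studied for slow data pipelines in \cite{Agarwal} and for federated optimization in \cite{Novoselov}. For strongly convex samples with $\sigma=0$, we know of no result that narrows the gap between $\sqrt\kappa$ and $\kappa$ for general algorithms, even with one evaluation per sample.

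In this paper we close the gap for every level of reuse. If each sample may be evaluated at most $J$ times, the optimal dimension-free number of evaluations is, up to universal constants,
\begin{equation}\label{eq_main}
 \tau\log\frac{MR^2}{\tau\varepsilon}
 +\Big(\frac{\kappa^2\sigma^2}{m\varepsilon}\Big)^{1/3}
 +\frac{\sigma^2}{m\varepsilon},
 \qquad\text{where}\quad \tau:=\sqrt\kappa+\frac{\kappa}{J}.
\end{equation}
For bounded $J$ this has the same order as \eqref{eq_sgd_rate}. Thus no modification or sharper analysis of RES can beat SGD on this class while keeping two evaluations per sample. A reuse of $J$ divides the coefficient of the logarithm by $J$, until the deterministic limit is reached at $J\approx\sqrt\kappa$.

We first define the class of algorithms and a member of it that attains \eqref{eq_main} (Section \ref{sec_alg}). Its analysis is short (Section \ref{sec_conv}) and combines known tools. These are stochastic proximal steps \cite{AD,RSD}, the extragradient correction of \cite{SS}, and an inner solver that makes gradients small \cite{KF,NGGD}, used in a similar role in \cite{Kovalev}.

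The main contribution is the lower bound $\kappa/J$ (Section \ref{sec_reuse}). Rotation invariant matrices are a familiar source of query lower bounds \cite{BHSW}, and Chewi et al.\ \cite{Chewi} reduce adaptive queries of one such matrix to block Krylov iterations. Here an algorithm may interleave queries to many matrices and feed the answers of one into another. We handle this by maintaining a vector that certifies the distance to $w^*$ and showing that each evaluation lengthens it by a factor of about $1+O(1/\tau)$. The noise terms in \eqref{eq_main} then follow from simpler reductions (Section \ref{sec_noise}). For bounded $J$ the proof needs only a dimension of order $\kappa\log\kappa$ plus the number of evaluations. This lets us locate the point at which gradient differences start to help in the worst case, which is when their number is comparable to $n$ (Section \ref{sec_dim}).

Throughout, $\kappa\ge4$, and $c,C$ denote positive universal constants that may change from line to line. Norms are Euclidean or spectral. The projections on a subspace $W$ and on its orthogonal complement are $P_W$ and $P_W^\perp$.

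\section{Algorithm definition}\label{sec_alg}

Let $\theta_1,\dots,\theta_T$ be independent samples. A \emph{$(T,J)$-algorithm} makes $T$ evaluations. At time $t$ it selects an index $i_t$ and a point $x_t\in\R^n$, as measurable functions of earlier answers and private randomness, and it receives $f(x_t,\theta_{i_t})$ and $\nabla f(x_t,\theta_{i_t})$. No index may be selected more than $J$ times. At the end it returns a point $\hat w$. Memory and computation are unrestricted, and $n,m,M,\sigma,R$ are known. An algorithm that stops early can be padded with unused evaluations.

SGD and its momentum variants have $J=1$. RES and the online BFGS algorithms of \cite{SYG,oLBFGS} have $J=2$ for every choice of batch sizes, step sizes and regularization. An algorithm that makes $J$ passes over a set of independent samples has reuse $J$.

\subsection{A long step on one sample}

SGD is limited to step sizes of order $1/M$. Further evaluations of a sample allow a longer step. Given the current point $w$ and a parameter $s\ge4$, we draw a new sample $\theta$ and set
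\begin{equation}\label{eq_step}
 w_+=w-\eta\nabla f(z,\theta),\qquad \eta:=\frac1{ms}.
\end{equation}
If $s\ge2\kappa$ we take $z=w$, which is an SGD step. Otherwise $z$ is an approximate minimizer of
\begin{equation}\label{eq_prox}
 \psi(x):=f(x,\theta)+\frac{ms}{2}\|x-w\|^2 .
\end{equation}
It is obtained by running $N:=\lfloor3\sqrt{1+\kappa/s}\rfloor$ steps of Nesterov's fast gradient method from $w$, followed by $N$ steps of the OGM-G method of \cite{KF}. The step then costs $2N+1\le7\sqrt{1+\kappa/s}\le13\sqrt{\kappa/s}$ evaluations. In both cases the cost is at most
\begin{equation}\label{eq_cost}
 \max\big\{1,\ 13\sqrt{\kappa/s}\big\}.
\end{equation}

\subsection{Step size schedule}

Algorithm \ref{algo} starts with the longest step that the reuse limit permits. It then shortens the steps to reduce noise, and it ends with averaged SGD. Since $13\sqrt{\kappa/s_0}=\min\{J,6.5\sqrt\kappa\}$, it follows from \eqref{eq_cost} that it is a $(T,J)$-algorithm.

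\begin{algorithm}[t]
\caption{Stochastic extragradient with reuse $J$ and budget $T$}\label{algo}
\begin{algorithmic}[1]
\State Set $w=0$ and $s_0=\max\{4,\,169\kappa/J^2\}$.
\State Take as many steps \eqref{eq_step} with $s=s_0$ as fit in $T/3$ evaluations.
\State Take as many steps \eqref{eq_step} with $s=s_0+j/2$, $j=1,2,\dots$, as fit in another $T/3$ evaluations.
\State Take $\lceil T/3\rceil-1$ steps \eqref{eq_step} with $s=4\kappa+T$.
\State Return the average $\hat w$ of the $\lceil T/3\rceil$ iterates of Step 4, including its starting point.
\end{algorithmic}
\end{algorithm}

\section{Convergence}\label{sec_conv}

The problem class is defined by the following assumptions.

\begin{assumption}\label{ass1}
Every sample function is twice differentiable, with $mI\preceq\nabla^2f(w,\theta)\preceq MI$ for all $w$.
\end{assumption}

\begin{assumption}\label{ass2}
The function $F$ is finite, $\E\|\nabla f(w^*,\theta)\|^2\le\sigma^2$, and $\|w^*\|\le R$.
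\end{assumption}

Assumption \ref{ass1} is the first assumption of \cite{RES}. That paper also bounds the second moment of the gradient at every $w$. Such a bound cannot hold on all of $\R^n$ when $F$ is strongly convex, so we impose it only at $w^*$. The next lemma shows that a long step obeys the same recursion as an SGD step.

\begin{lemma}\label{lem_step}
Under Assumptions \ref{ass1} and \ref{ass2}, for every fixed $w$ and $s\ge4$,
\begin{equation}\label{eq_rec}
 \E\|w_+-w^*\|^2\le\Big(1-\frac1s\Big)\|w-w^*\|^2+\frac{4\sigma^2}{m^2s^2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\xi=\nabla f(w^*,\theta)$, so that $\E\xi=0$. Suppose first that $s\ge2\kappa$. Smoothness and convexity of the samples give $\E\|\nabla f(w,\theta)-\xi\|^2\le2M(F(w)-F(w^*))$. Expanding the square and using strong convexity of $F$ yields
\begin{equation}\label{eq_sgd}
 \E\|w_+-w^*\|^2\le(1-\eta m)\|w-w^*\|^2-2\eta(1-2\eta M)\big(F(w)-F(w^*)\big)+2\eta^2\sigma^2 .
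\end{equation}
This implies \eqref{eq_rec} because $\eta M\le1/2$.

Suppose now that $s<2\kappa$. The function $\psi$ is $L$-smooth with $L=ms(1+\kappa/s)$. Let $x^*$ be its minimizer. The fast gradient method returns a point $y$ with $\psi(y)-\psi(x^*)\le2L\|w-x^*\|^2/(N+1)^2$ \cite{Nesterov}. OGM-G started at $y$ returns $z$ with $\|\nabla\psi(z)\|^2\le4L(\psi(y)-\psi(x^*))/(N+1)^2$ \cite[Theorem 6.1]{KF}. By the choice of $N$ and strong convexity of $\psi$,
\[
 \|\nabla\psi(z)\|\le\frac{ms}{3}\|w-x^*\|\le\frac{ms}{3}\|w-z\|+\frac13\|\nabla\psi(z)\|.
\]
Hence $\|w_+-z\|=\eta\|\nabla\psi(z)\|\le\|w-z\|/2$. Strong convexity of the sample gives
\begin{align*}
 \|w_+-w^*\|^2
 &=\|w-w^*\|^2-2\eta\nabla f(z,\theta)\tp(z-w^*)+\|w_+-z\|^2-\|w-z\|^2\\
 &\le\|w-w^*\|^2-2\eta\,\xi\tp(z-w^*)-\tfrac2s\|z-w^*\|^2-\tfrac34\|z-w\|^2 .
\end{align*}
We have $-2\eta\,\xi\tp(z-w)\le4\eta^2\|\xi\|^2+\frac14\|z-w\|^2$. Since $s\ge4$, we also have $\frac2s\|z-w^*\|^2+\frac12\|z-w\|^2\ge\frac1s\|w-w^*\|^2$. The remaining term $-2\eta\,\xi\tp(w-w^*)$ has mean zero, and \eqref{eq_rec} follows.
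\end{proof}

To state the resulting rate, define for $\alpha>0$
\begin{equation}\label{eq_Q}
 Q_\alpha:=R^2e^{-\alpha T/\tau}+\frac{\sigma^2}{m^2T}\Big(1+\frac\kappa T\Big).
\end{equation}

\begin{thm}\label{thm_upper}
Under Assumptions \ref{ass1} and \ref{ass2}, in every dimension, the output of Algorithm \ref{algo} satisfies
\[
 \E\|\hat w-w^*\|^2\le CQ_c,\qquad \E F(\hat w)-F(w^*)\le C\Big(m+\frac MT\Big)Q_c .
\]
\end{thm}

\begin{proof}
Put $\nu=4\sigma^2/m^2$. Suppose that the mean squared distance to $w^*$ is at most $H+2\nu/s$ before a step with parameter $s$. By Lemma \ref{lem_step} and the inequality $(2s-1)/s^2\le2/(s+\frac12)$, it is at most $(1-1/s)H+2\nu/(s+\frac12)$ afterwards. Let $N_1$ and $N_2$ be the numbers of steps taken in Steps 2 and 3. By induction, the mean squared distance $D$ at the end of Step 3 satisfies
\[
 D\le R^2e^{-N_1/s_0}+\frac{2\nu}{s_0+N_2/2}.
\]
Since $13\sqrt{\kappa s_0}\le169\tau$, the cost bound \eqref{eq_cost} gives $N_1/s_0\ge T/(507\tau)-1$. The first $k$ steps of Step 3 cost at most $k+37\sqrt{\kappa k}$, so $N_2+1\ge c\min\{T,T^2/\kappa\}$. Therefore $D\le CQ_c$.

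In Step 4 the step size is $\eta=1/(4M+mT)$. By \eqref{eq_sgd}, all its iterates have mean squared distance at most $D+2\sigma^2/(m^2T)$, and so does their average. Summing \eqref{eq_sgd} over these iterates and using convexity gives
\[
 \E F(\hat w)-F(w^*)\le\frac{D}{\eta\lceil T/3\rceil}+2\eta\sigma^2\le3\Big(m+\frac{4M}T\Big)D+\frac{2\sigma^2}{mT}.\qedhere
\]
\end{proof}

\subsection{Optimal rate of convergence}

No algorithm with the same reuse limit can do better.

\begin{thm}\label{thm_lower}
Let $J\ge1$ and $T\ge\sqrt\kappa$. In some dimension $n$, polynomial in $T$ and $\kappa$, the worst case errors of every $(T,J)$-algorithm over problems that satisfy Assumptions \ref{ass1} and \ref{ass2} obey
\[
 \sup\E\|\hat w-w^*\|^2\ge c\min\{R^2,Q_C\},\qquad
 \sup\big[\E F(\hat w)-F(w^*)\big]\ge c\Big(m+\frac MT\Big)\min\{R^2,Q_C\}.
\]
This remains true if the sample functions are required to be quadratic.
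\end{thm}

\begin{proof}See Section \ref{sec_noise}.\end{proof}

\begin{corollary}\label{cor_main}
There is a universal $c_0>0$ such that the following holds for $\varepsilon\le c_0mR^2$. The smallest $T$ for which $(T,J)$-algorithms can guarantee $\E F(\hat w)-F(w^*)\le\varepsilon$ in every dimension is within universal constant factors of \eqref{eq_main}.
\end{corollary}

\begin{proof}
Since $\tau\le2\kappa$, we have $MR^2/(\tau\varepsilon)\ge1/(2c_0)$, and $m+M/T\le3M/\tau$ when $T\ge\tau$. The noise part of $(m+M/T)Q_\alpha$ equals $(1+\kappa/T)^2\sigma^2/(mT)$. Sufficiency of \eqref{eq_main} now follows from Theorem \ref{thm_upper}.

Suppose that $T$ evaluations suffice. Then so do $T'=\max\{T,\lceil\sqrt\kappa\rceil\}$. Theorem \ref{thm_lower} and the bound $\tau/T'\ge e^{-T'/\tau}$ give $\varepsilon\ge c(M/\tau)R^2e^{-CT'/\tau}$. For small $c_0$ this forces $T'\ge c\tau\log(MR^2/(\tau\varepsilon))>\lceil\sqrt\kappa\rceil$, so $T'=T$. The same theorem gives
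\[
 \varepsilon\ge c\min\Big\{mR^2,\ \frac{\sigma^2}{mT}+\frac{\kappa^2\sigma^2}{mT^3}\Big\}.
\]
For small $c_0$ the minimum must be attained by the second entry, which yields the other two terms of \eqref{eq_main}.
\end{proof}

\section{Lower bounds}\label{sec_lower}

The central construction uses the sample functions
\begin{equation}\label{eq_hard}
 f(w,A)=\tfrac12(w-u)\tp A(w-u),\qquad A=O\operatorname{diag}(\lambda_1,\dots,\lambda_n)O\tp .
\end{equation}
The common minimizer $u$ is drawn once, uniformly from the sphere of radius $R$. Each sample has its own Haar distributed orthogonal matrix $O$ and its own independent eigenvalues $\lambda_k$, drawn from the measure $\mu$ of the following lemma. For every $u$, Assumptions \ref{ass1} and \ref{ass2} hold with $w^*=u$ and $\sigma=0$.

\begin{lemma}\label{lem_poly}
For every $J\ge1$ there are a number $a\le1$ with $1/\tau\le a\le4/\tau$ and a probability measure $\mu$ on $[m,M]$ whose orthonormal polynomials $p_0=1,p_1,p_2,\dots$ satisfy, for $1\le l\le J$,
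\begin{equation}\label{eq_poly}
 \max_{[m,M]}|p_l|\le\frac{5l}{\sqrt a},\qquad p_l(0)^2\le Ca\sum_{k<l}p_k(0)^2 .
\end{equation}
\end{lemma}

\begin{proof}See Appendix A.\end{proof}

The reciprocal of $\sum_{k\le l}p_k(0)^2$ is the least value of $\int q^2\,d\mu$ over polynomials $q$ of degree at most $l$ with $q(0)=1$. The second bound in \eqref{eq_poly} therefore says that each of the first $J$ Krylov steps on a single sample gains only a factor $1+Ca$. We show that combining samples adaptively gains no more.

\subsection{Effect of sample reuse}\label{sec_reuse}

\begin{thm}\label{thm_reuse}
Let $1\le J\le T$ and
\begin{equation}\label{eq_dim}
 n\ge C\big(TJ+\tau J^7\log(2T)\big).
\end{equation}
On the random problem \eqref{eq_hard}, the output of every $(T,J)$-algorithm satisfies, with probability at least $3/4$,
\[
 \|\hat w-u\|^2\ge\tfrac12R^2e^{-CT/\tau}.
\]
\end{thm}

We fix the private randomness of the algorithm and give it more information than it asks for. Consider one sample $A$, and let $x^1,x^2,\dots$ be the successive points at which it is evaluated. Define $W_0=\{0\}$ and
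\begin{equation}\label{eq_W}
 W_j:=W_{j-1}+AW_{j-1}+\spn\{u,x^j\}.
\end{equation}
Thus $W_j$ is spanned by the vectors $A^lu$ with $0\le l\le j-1$ and $A^lx^s$ with $1\le s\le j$, $0\le l\le j-s$. At the $j$th evaluation of this sample we reveal the function value and the $j+1$ vectors
\begin{equation}\label{eq_reveal}
 A^ju,\quad A^jx^1,\quad A^{j-1}x^2,\quad\dots,\quad Ax^j .
\end{equation}
The vectors revealed for this sample so far then span $AW_j$, and they determine the gradient $Ax^j-Au$. The vector $u$ itself is not revealed.

Two lemmas are needed. The first is a standard conditioning principle. Orthogonal matrices $O$ act on vectors by $v\mapsto Ov$, on matrices by $A\mapsto OAO\tp$, and trivially on scalars.

\begin{lemma}\label{lem_inv}
Let $X$ be a random tuple of vectors and matrices with an orthogonally invariant law. Build a record one entry at a time. Each entry is either
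\begin{itemize}
\item[(a)] a vector chosen as a function of the record and of independent randomness, or
\item[(b)] a vector or scalar $y(X)$, where the function $y$ is chosen from the record and satisfies $y(O\cdot X)=O\cdot y(X)$ for every $O$ that fixes the recorded vectors.
\end{itemize}
Then, given the record, the law of $X$ is invariant under every $O$ that fixes the recorded vectors.
\end{lemma}

\begin{proof}
We use induction. An entry of type (a) leaves the conditional law unchanged and can only shrink the group. For type (b), let $O$ be an independent Haar element of the current group. Then $(X,y(X))$ has the same conditional law as $(O\cdot X,O\cdot y(X))$. Given $X$ and $O\cdot y(X)=v$, the matrix $O$ is uniform on a coset that is invariant under left multiplication by the stabilizer of $v$. So the law of $O\cdot X$ given $v$ is invariant under that stabilizer.
\end{proof}

The second lemma concerns a single sample. It says that a vector orthogonal to the earlier answers of this sample needs only a small correction to become orthogonal to its next answers.

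\begin{lemma}\label{lem_single}
Under the hypotheses of Theorem \ref{thm_reuse}, each sample has the following property with probability at least $1-1/(20T)$. For every $j$ such that it is evaluated at least $j$ times, and every $\phi\perp AW_{j-1}$, there is a vector $\chi_0\in W_j+AW_j$ with
\begin{equation}\label{eq_single}
 \chi_0\perp W_j,\qquad P_{W_j}\phi+\chi_0\perp AW_j,\qquad\|\chi_0\|^2\le Ca\|\phi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}See Appendix B.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_reuse}]
Let $S_t$ be the span of all evaluation points and revealed vectors up to time $t$, with $S_0=\{0\}$. Put $x_{T+1}=\hat w$ and $S_t^-=S_{t-1}+\spn\{x_t\}$. Let $d_t$ and $d_t^-$ be the distances from $u$ to $S_t$ and $S_t^-$. Then $d_0=R$ and $\|\hat w-u\|\ge d_{T+1}^-$. All these spaces have dimension at most $T(J+2)+1$, which is a small fraction of $n$ by \eqref{eq_dim}.

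\emph{Choosing a point.} Apply Lemma \ref{lem_inv} to $X=(u,A_1,\dots,A_T)$ and the record of all points and answers up to time $t-1$. This record determines $x_t$, and given the record the vector $P_{S_{t-1}}^\perp u$ is rotation invariant in $S_{t-1}^\perp$. Therefore
\begin{equation}\label{eq_beta}
 (d_t^-)^2=(1-\beta_t)\,d_{t-1}^2,\qquad\E\beta_t\le2/n .
\end{equation}
Here $\beta_t$ is the squared cosine between $P_{S_{t-1}}^\perp u$ and $P_{S_{t-1}}^\perp x_t$, taken to be zero if either vanishes.

\emph{Position of the new answers.} Suppose that time $t$ is the $j$th evaluation of a sample $A$. Write
\[
 W=W_j,\qquad V=S_t^-+\spn\{u\},\qquad E=P_W^\perp AW .
\]
We have $W\subseteq V$, $AW\subseteq W\oplus E$ and $S_t=S_t^-+AW$. Moreover $k:=\dim E\le J+1$, because $AW_{j-1}\subseteq W$ and only the vectors \eqref{eq_reveal} are new. If $d_t^->0$, define the certificate
\[
 \phi:=P_{S_t^-}^\perp u\,/\,(d_t^-)^2 .
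\]
It lies in $V$, is orthogonal to $S_t^-$, and satisfies $\phi\tp u=1$ and $\|\phi\|=1/d_t^-$. Set $\gamma_t=\|P_E\phi\|^2/\|\phi\|^2$, with $\gamma_t=0$ if $d_t^-=0$.

Condition on $u$ and on all samples other than $A$. Apply Lemma \ref{lem_inv} to $X=A$ and the record formed by $u$, the points $x^1,\dots,x^j$, and the answers to the first $j-1$ evaluations of $A$. The recorded vectors span $W$. The record determines the whole run up to the $j$th answer of $A$, and hence determines $t$, $V$ and $\phi$. It follows that, given all this and given $k$, the space $E$ is a uniformly distributed subspace of $W^\perp$. In particular,
\begin{equation}\label{eq_gamma}
 \E\gamma_t\le2(J+1)/n .
\end{equation}

We also need $E$ to be far from $V$. For a standard Gaussian $N\times k$ matrix, the largest singular value exceeds $\sqrt N+\sqrt k+h$ with probability at most $e^{-h^2/2}$, and the smallest falls below $\sqrt N-\sqrt k-h$ with at most the same probability \cite{DS}. Represent $E$ as the range of a Gaussian matrix with columns in $W^\perp$. Apply the lower bound to this matrix and the upper bound to its projection on $V$, with $h=\sqrt n/10$. With probability at least $1-2e^{-n/200}$ we obtain
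\begin{equation}\label{eq_angle}
 \|P_V^\perp y\|^2\ge\tfrac12\|y\|^2\qquad\text{for all }y\in E .
\end{equation}

\emph{Repairing the certificate.} Assume $d_t^->0$, \eqref{eq_angle}, and the property in Lemma \ref{lem_single}. Since $AW_{j-1}\subseteq S_t^-$, that property applies to $\phi$ and gives a vector $\chi_0\in E$. By \eqref{eq_angle}, the map $P_E:V^\perp\to E$ is onto and has a right inverse of norm at most $\sqrt2$. So there is a vector $\chi\perp V$ with
\[
 P_E\chi=\chi_0-P_E\phi,\qquad\|\chi\|^2\le2\|\chi_0-P_E\phi\|^2\le(Ca+4\gamma_t)\|\phi\|^2 .
\]
The projection of $\phi+\chi$ on $W\oplus E$ is $P_W\phi+\chi_0$. Hence $\phi+\chi\perp AW$ by \eqref{eq_single}. Since $\chi\perp V$, we still have $\phi+\chi\perp S_t^-$ and $(\phi+\chi)\tp u=1$. Thus $\phi+\chi$ is orthogonal to $S_t$, and the Cauchy--Schwarz inequality gives $d_t\ge1/\|\phi+\chi\|$. As $\chi\perp\phi$, we conclude that
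\begin{equation}\label{eq_onestep}
 d_t^2\ge\frac{(d_t^-)^2}{1+Ca+4\gamma_t}.
\end{equation}

\emph{Conclusion.} By \eqref{eq_dim}, \eqref{eq_beta} and \eqref{eq_gamma}, the sum $\sum_{t\le T+1}\beta_t+4\sum_{t\le T}\gamma_t$ has mean at most $1/20$. It is therefore at most $1/2$ with probability at least $9/10$. The property in Lemma \ref{lem_single} holds for all samples with probability at least $19/20$, and \eqref{eq_angle} holds at all times with probability at least $19/20$. When the three events occur, \eqref{eq_beta} and \eqref{eq_onestep} show inductively that all distances are positive and that
\[
 (d_{T+1}^-)^2\ge R^2\Big(1-\sum_t\beta_t\Big)\exp\Big(-CaT-4\sum_t\gamma_t\Big)\ge\tfrac12R^2e^{-CaT}.
\]
The claim follows from $a\le4/\tau$.
\end{proof}

\begin{remark}
Since \eqref{eq_reveal} contains $Ax^j$, the theorem also covers sampled Hessian-vector products, as used in \cite{BHNS}. The matrix $\E A$ is a known multiple of the identity, so exact knowledge of $\nabla^2F$ does not help either. The difficulty comes entirely from the variation of curvature between samples. For the same reason the relative objective error equals the relative squared distance. The case $J=1$ thus supplies the exponential term that is missing from the lower bound for minibatch algorithms in \cite[Corollary 1]{WS21}.
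\end{remark}

\subsection{Effect of gradient noise}\label{sec_noise}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
We give three families of quadratic problems, one for each term of \eqref{eq_Q}. Each has a random minimizer $u$, and we bound the error averaged over $u$. The family with the largest bound proves the first claim. A final modification proves the second.

\emph{The term $R^2e^{-CT/\tau}$.} This is Theorem \ref{thm_reuse}. If $J>T$ we replace $J$ by $T$, which leaves the class of algorithms unchanged and increases $\tau$.

\emph{The term $\sigma^2/(m^2T)$.} Assume $\sigma>0$. Take $n=1$ and $f(w,\theta)=\frac m2(w-\theta)^2$, where $\theta$ is Gaussian with mean $u$ and variance $\sigma^2/m^2$. Let $u=\pm r$ with equal probabilities, where $r=\min\{R,\sigma/(2m\sqrt T)\}$. The two laws of $(\theta_1,\dots,\theta_T)$ have Kullback--Leibler divergence at most $1/2$, and so total variation distance at most $1/2$. Any guess of the sign is wrong with probability at least $1/4$. Hence $\E|\hat w-u|^2\ge r^2/4$.

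\emph{The term $\kappa\sigma^2/(m^2T^2)$.} For $T>\kappa/4$ this is covered by the previous family, so let $\sqrt\kappa\le T\le\kappa/4$. We use a direct sum, as in lower bounds for finite sums \cite{LZ,WS16}. Put
\[
 K=\lceil T^2/\kappa\rceil\le2T^2/\kappa\le\kappa/8,\qquad r^2=\min\Big\{R^2,\frac{\sigma^2}{m^2K}\Big\},\qquad T'=\lceil8T/K\rceil .
\]
Consider the problem of Theorem \ref{thm_reuse} with eigenvalue range $[Km,M]$, radius $r/\sqrt K$, and budget and reuse both equal to $T'$. Its condition number is $\kappa'=\kappa/K\ge8$, and $T'/\sqrt{\kappa'}\le9$. Every algorithm for it therefore has squared error at least $cr^2/K$ with probability at least $3/4$.

Split $w$ into $K$ blocks $w_k$, and let the blocks $u_k$ of $u$ be independent minimizers for that problem. A sample consists of a uniform index $k$ and an independent matrix $A$ of that problem, with
\[
 f(w,(k,A))=\frac m2\|w\|^2-\frac{Km}2\|w_k\|^2+\frac12(w_k-u_k)\tp A(w_k-u_k).
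\]
Its Hessian eigenvalues lie in $[m,M]$. The first two terms cancel on average, so $w^*=u$ and $\|w^*\|=r$. Direct computation gives $\|\nabla f(u,(k,A))\|^2=m^2r^2(K-1)\le\sigma^2$.

Let $T_k$ count the evaluations of samples with index $k$. At least half of the blocks have $\E T_k\le2T/K$, and for these $T_k\le T'$ with probability at least $3/4$. Fix such a block. We obtain a $(T',T')$-algorithm for the single block problem by simulating all indices and all other blocks, stopping if more than $T'$ evaluations of this block are requested, and otherwise returning $\hat w_k$. Hence $\|\hat w_k-u_k\|^2\ge cr^2/K$ with probability at least $1/2$. Summing over these blocks gives
\[
 \E\|\hat w-u\|^2\ge cr^2\ge c\min\{R^2,\kappa\sigma^2/(m^2T^2)\}.
\]

\emph{Objective error.} We add a sample that is too rare to be seen, a device familiar from sample complexity bounds such as \cite{WS21}. In any of the three families, replace each sample independently, with probability $1/(2T)$, by $\frac M2\|w-u\|^2$. The minimizer is unchanged and both assumptions still hold. The new objective satisfies
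\[
 F(w)-F(u)\ge\tfrac14(m+M/T)\|w-u\|^2 .
\]
With probability at least $1/2$, independently of $u$ and of the original samples, none of the $T$ samples is replaced. On this event the algorithm runs as it does on the original family. Its expected objective error is therefore at least $(m+M/T)/8$ times the distance bound for that family.
\end{proof}

\subsection{Effect of the dimension}\label{sec_dim}

A quasi-Newton algorithm stores a matrix, so it can be expected to improve once it has seen enough directions. Theorem \ref{thm_reuse} shows that, in the worst case, a constant fraction of all directions is needed. We state this for the reuse level of RES.

\begin{thm}\label{thm_dim}
Consider quadratic samples in $\R^n$ that satisfy Assumptions \ref{ass1} and \ref{ass2} with $\sigma=0$. For $0<\rho\le1/2$, let $T_n$ be the smallest $T$ for which a $(T,2)$-algorithm guarantees $\E\|\hat w-w^*\|^2\le\rho^2R^2$. If $n\ge C\kappa\log\kappa$, then
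\[
 c\min\{n,\kappa\log(1/\rho)\}\le T_n\le C\min\{n,\kappa\log(1/\rho)\}.
\]
For all smaller $n$ we have $cn/\log(2n)\le T_n\le2n$.
\end{thm}

\begin{proof}
The bound $C\kappa\log(1/\rho)$ follows from Lemma \ref{lem_step} with $s=2\kappa$. For the bound $2n$, proceed as follows for $t=1,\dots,n$. Choose $v_t\ne0$ orthogonal to $r_1,\dots,r_{t-1}$ and compute the gradient variation
\[
 r_t=\nabla f(v_t,\theta_t)-\nabla f(0,\theta_t).
\]
Almost surely $\nabla f(w,\theta_t)=A_t(w-w^*)$, where $A_t$ is the symmetric sample Hessian. Hence $r_t\tp w^*=-v_t\tp\nabla f(0,\theta_t)$. Since $r_t\tp v_t>0$, the vectors $r_t$ are linearly independent, and these $n$ equations determine $w^*$.

If $n\ge C\kappa\log\kappa$, then \eqref{eq_dim} holds with $J\le2$ for all $T\le cn$. For such $T$, Theorem \ref{thm_reuse} gives $\E\|\hat w-u\|^2\ge\frac38R^2e^{-CT/\kappa}$. This exceeds $\rho^2R^2$ unless $T\ge c\kappa\log(1/\rho)$. For smaller $n$, apply this bound to the subclass with condition number $\kappa'=\min\{\kappa,cn/\log(2n)\}$, which is of order $n/\log(2n)$. If $\kappa'<4$, then $n$ is bounded and the claim follows from $T_n\ge1$.
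\end{proof}

\section{Conclusions}

The complexity of stochastic optimization with smooth and strongly convex samples was determined for every limit $J$ on sample reuse. The optimal linear rate is governed by $\sqrt\kappa+\kappa/J$. In particular, eigenvalue bounds and a second evaluation of each sample cannot give a better dimension-free guarantee than SGD. This is a worst case statement, and it is consistent with the gains observed in \cite{RES}, where the quadratic tests have dimension at most $50$ and sample Hessians within a constant factor of their mean. It shows that any explanation of such gains must use the dimension or further structure of the samples. The dimension requirement \eqref{eq_dim} is optimal up to a logarithm for fixed $J\ge2$. Its best dependence on $J$ remains open.

\section*{Appendix A: Proof of Lemma \ref{lem_poly}}

Let $a=J/\kappa$ if $J<\sqrt\kappa$, and $a=2/(\sqrt\kappa+1)$ otherwise. In both cases $a\le1$ and $1/\tau\le a\le4/\tau$. On the sequence space $\ell^2$ with basis $e_0,e_1,\dots$, define the symmetric tridiagonal operator $\mathcal L$ by
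\[
 x\tp\mathcal Lx=\frac14\Big[(\sqrt a\,x_0-x_1)^2+\sum_{l\ge1}(x_l-x_{l+1})^2\Big].
\]
Then $0\preceq\mathcal L\preceq I$. Let $\mu$ be the spectral measure at $e_0$ of $\mathcal K=mI+(M-m)\mathcal L$. It is a probability measure on $[m,M]$.

Use the variable $y=(M+m-2\lambda)/(M-m)$, which corresponds to the operator $I-2\mathcal L$, and define
\[
 h_0=1,\qquad h_1=1-\frac{2(1-y)}a,\qquad h_{l+1}=2yh_l-h_{l-1}.
\]
Set $p_0=1$ and $p_l(\lambda)=\sqrt a\,h_l(y)$ for $l\ge1$. Reading off the columns of $\mathcal L$ gives $p_l(\mathcal K)e_0=e_l$, so these polynomials are orthonormal for $\mu$. In terms of Chebyshev polynomials of the second kind, with $U_{-1}=0$, we have $h_l=U_{l-1}h_1-U_{l-2}$. On $[-1,1]$ we have $|U_{l-1}|\le l$ and $|h_1|\le4/a$. This proves the first bound in \eqref{eq_poly}.

The point $\lambda=0$ corresponds to
\[
 y_0=\frac{\kappa+1}{\kappa-1}=\frac{q+q^{-1}}2,\qquad q:=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
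\]
Since $\kappa\ge4$, we have $q\le3$ and $q^{\sqrt\kappa}\le9$. The recurrence gives
\[
 h_l(y_0)=q^l+\big(h_1(y_0)-q\big)U_{l-1}(y_0),\qquad h_1(y_0)=1+\frac4{(\kappa-1)a},\qquad0\le U_{l-1}(y_0)\le lq^l .
\]
If $J<\sqrt\kappa$, then $0\le h_1(y_0)-q\le6/J$. So $0<h_l(y_0)\le7q^J\le63$ for $l\le J$, and $p_l(0)^2\le Ca=Ca\,p_0(0)^2$. If $J\ge\sqrt\kappa$, then $a=1-1/q$ and $h_1(y_0)=q$. So $p_l(0)^2=aq^{2l}$ for $l\ge1$, and
\[
 \sum_{k<l}p_k(0)^2=1+\frac q{q+1}\big(q^{2l-2}-1\big)\ge\frac{q^{2l-2}}2\ge\frac{q^{2l}}{18}.
\]
This proves the second bound in both cases.\qed

\section*{Appendix B: Proof of Lemma \ref{lem_single}}

Condition on $u$ and on all samples other than $A$. The points $x^s$ are then functions of the earlier answers of $A$. We first show that they may be treated as independent Gaussian vectors. This is a form of the block Krylov reduction of \cite{Chewi}, and we include a proof.

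\emph{Gaussian starting vectors.} Let $Y_0=\{0\}$ and $x^0=u$. For $s\ge1$ let $Y_s=W_{s-1}+AW_{s-1}+\spn\{u\}$. This is the span of the record used in Section \ref{sec_reuse} just before $x^s$ is chosen. Call an index $s\in\{0,\dots,J\}$ \emph{active} if $x^s$ exists and lies outside $Y_s$. For an active index put
\[
 z_s=\zeta_s+\varrho_s\,\frac{P_{Y_s}^\perp x^s}{\|P_{Y_s}^\perp x^s\|}.
\]
Here $\zeta_s$ is a fresh standard Gaussian vector in $Y_s$, and $\varrho_s$ is a fresh chi variable with $n-\dim Y_s$ degrees of freedom. For an inactive index let $z_s$ be a fresh standard Gaussian vector in $\R^n$. Induction on \eqref{eq_W} gives
\begin{equation}\label{eq_krylov}
 W_j=\spn\{A^lz_s:\ s\le j\text{ active},\ 0\le l\le l_s\},\qquad l_s:=j-\max\{s,1\}.
\end{equation}
The spaces $W_{j-1}$ and $W_j+AW_j$ are given by the same formula with $l_s-1$ and $l_s+1$ in place of $l_s$.

Let $\Psi(A,z_0,\dots,z_s)$ be a bounded function that is invariant under simultaneous rotation of its arguments. Condition on the record before $x^s$ is chosen and on the earlier active vectors, which lie in $Y_s$. By Lemma \ref{lem_inv}, the joint law of $A$ and the earlier inactive vectors is invariant under the orthogonal matrices that fix $Y_s$ pointwise. The vector $z_s$ is conditionally independent of them. If $s$ is active, we may therefore replace $z_s$ by $Oz_s$ without changing $\E\Psi$, where $O$ is an independent Haar element of that group. The vector $Oz_s$ is standard Gaussian and independent of $(A,z_0,\dots,z_{s-1})$. If $s$ is inactive, $z_s$ already has this property.

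Integrating out the last vector leaves an invariant function of the earlier ones. Repeating the argument for $s=J,\dots,0$ shows that every invariant function of $(A,z_0,\dots,z_J)$ has the law it would have if the $z_s$ were independent standard Gaussian vectors, independent of $A$.

\emph{The Gram matrix.} Put $v_{s,l}=p_l(A)z_s/\sqrt n$ for $0\le s,l\le J$, and let $G=I+\Delta$ be their Gram matrix. Let $\Omega$ be the diagonal matrix whose entry at $(s,l)$ is $\omega_l$, where $\omega_0=1$ and $\omega_l=\sqrt a$ for $l\ge1$. The matrix $G$ is invariant under rotations. Working in the eigenbasis of $A$, each entry of $G\Omega$ is therefore distributed as the average of $n$ independent copies of
\[
 Z=\omega_l\,p_l(\lambda)\,p_{l'}(\lambda)\,g_sg_{s'},
\]
where $\lambda\sim\mu$ and the $g_s$ are independent standard Gaussian variables. The mean of $Z$ is the corresponding entry of $\Omega$.

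By \eqref{eq_poly} we have $|\omega_lp_l|\le5J$ and $|p_{l'}|\le5J/\sqrt a$ on $[m,M]$. Also $\int p_{l'}^2\,d\mu=1$ and $\E|g_sg_{s'}|^k\le2^kk!$. Hence, for all integers $k\ge2$,
\[
 \E|Z|^k\le\frac{k!}2\,\nu B^{k-2},\qquad\nu=200J^2,\quad B=50J^2/\sqrt a .
\]
Under this moment condition, Bernstein's inequality \cite[Section 2.8]{BLM} states that the average deviates from its mean by more than $\delta$ with probability at most $2\exp(-n\delta^2/(2\nu+2B\delta))$. For $\delta=\sqrt{a/J}/(2(J+1)^2)$ this is at most $2\exp(-cna/J^7)$. Take a union bound over the $(J+1)^4$ entries and use \eqref{eq_dim}, $a\ge1/\tau$ and $J\le T$. With probability at least $1-1/(20T)$,
\begin{equation}\label{eq_gram}
 \|\Delta\Omega\|\le\tfrac12\sqrt{a/J},\qquad\text{and consequently}\qquad\|\Delta\|\le\tfrac12 .
\end{equation}

\emph{The correction.} We show that \eqref{eq_gram} implies the claim for all $j$ and $\phi$. Let $\mathcal I$ be the set of pairs $(s,l)$ in \eqref{eq_krylov}, and let $\mathcal N$ be the set of pairs $(s,l_s+1)$ with $s\le j$ active. Note that $l_s+1\le J$. The polynomials $p_l-p_l(0)$ with $1\le l\le d$ span the polynomials of degree at most $d$ that vanish at zero. Hence a vector $x$ is orthogonal to $AW_j$ if and only if
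\begin{equation}\label{eq_eval}
 x\tp v_{s,l}=p_l(0)\,x\tp v_{s,0}
\end{equation}
for all $(s,l)\in\mathcal I\cup\mathcal N$. Likewise, $x\perp AW_{j-1}$ if and only if \eqref{eq_eval} holds on $\mathcal I$.

Let $\phi\perp AW_{j-1}$. Collect the numbers $p_l(0)\,\phi\tp v_{s,0}$ in a vector $b$ for $(s,l)\in\mathcal I$ and in a vector $b^+$ for $(s,l)\in\mathcal N$. We pad $b$ with zeros when it multiplies a full matrix. By \eqref{eq_eval}, the entries of $b$ are the inner products $\phi\tp v_{s,l}$, so $\|b\|^2\le\frac32\|\phi\|^2$. The second bound in \eqref{eq_poly}, applied for each $s$, gives
\[
 \|b^+\|^2\le Ca\|b\|^2,\qquad\|\Omega^{-1}b\|^2\le(1+CJ)\|b\|^2 .
\]
Together with \eqref{eq_gram}, the latter yields $\|\Delta b\|^2\le\|\Delta\Omega\|^2\|\Omega^{-1}b\|^2\le Ca\|b\|^2$.

In the basis $(v_{s,l})_{\mathcal I}$ of $W_j$, the vector $P_{W_j}\phi$ has coefficients
\[
 G_{\mathcal{II}}^{-1}b=b-G_{\mathcal{II}}^{-1}\Delta_{\mathcal{II}}b .
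\]
Its inner products with the vectors indexed by $\mathcal N$ form the vector $e=\Delta_{\mathcal{NI}}G_{\mathcal{II}}^{-1}b$. Since $\|\Delta\|\le1/2$ and $\|G_{\mathcal{II}}^{-1}\|\le2$, we have $\|e\|\le2\|\Delta b\|$.

Let $\chi_0$ be the vector in $W_j+AW_j$ whose inner products with the $v_{s,l}$ are zero on $\mathcal I$ and equal to $b^+-e$ on $\mathcal N$. It exists because $G\succeq I/2$, and for the same reason
\[
 \|\chi_0\|^2\le2\|b^+-e\|^2\le Ca\|\phi\|^2 .
\]
By construction $\chi_0\perp W_j$. The vector $P_{W_j}\phi+\chi_0$ has inner products $b$ on $\mathcal I$ and $b^+$ on $\mathcal N$. It thus satisfies \eqref{eq_eval} on $\mathcal I\cup\mathcal N$ and is orthogonal to $AW_j$.\qed

\end{document}
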